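\documentclass[10pt,final,twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{cite}

\newcommand{\ELL}{\mathcal{L}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\EN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs of Stability for\\ Spectrum Access with Channel Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable polygamy problem (SPP) of Ben Ami and Cohen asks for a stable allocation of $S$ channels, one of them virtual, to $L$ cells, where neighbors in an interference graph may not share a real channel. Their main theorem states that the greedy DSSAR algorithm solves the SPP with common utility on every graph in $O(L^2S)$ time. We prove it directly, with a single inequality. Stability holds in the strict sense when no two neighbors have equal utility on a real channel, and in the weak sense otherwise. This distinction cannot be avoided.

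We also shorten the analysis of their RP\&R algorithm for strict preference rankings. One invariant shows that, on a disjoint union of complete graphs with at most $L_{\max}$ cells each, RP\&R is stable after $1+(L_{\max}-1)(S-1)$ iterations. This replaces three theorems, a lemma, and an appeal to the theory of stable marriage. The smaller count $L_{\max}$ stated in the original paper is incorrect: we give complete graphs on which $(S-2)(S-3)$ iterations do not suffice.
\end{abstract}

\begin{IEEEkeywords}
Spectrum access, stable matching, channel reuse, interference graph, greedy algorithms.
\end{IEEEkeywords}

\section{Introduction}

Wireless networks serve many cells with few channels by letting distant cells transmit on the same frequency. An interference graph records which cells are too close to do so. A good allocation should respect this graph, and it should leave no cell with a justified claim to a better channel.

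\subsection{Spectrum Access via Stable Matching}

Stable matching originates with Gale and Shapley \cite{gale1962}. Leshem, Zehavi, and Yaffe \cite{leshem2012} applied it to one-to-one channel allocation with a common utility, such as the achievable rate. Ben Ami and Cohen \cite{benami2024} added channel reuse and called the resulting model the stable polygamy problem (SPP).

They gave two algorithms. Distributed SPP for Spectrum Access and Reuse (DSSAR) handles common utility. Its correctness on arbitrary graphs \cite[Theorem~3]{benami2024} is their main theorem. Re-Propose and Reject (RP\&R) handles preference rankings, for which a solution need not exist. It is analyzed on empty graphs, complete graphs, and disjoint unions of complete graphs \cite[Theorems~4--6]{benami2024}. In this paper we give short proofs for both algorithms. Our proofs use no outside results.

\subsection{Main Results}

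\noindent
\textbf{1) A direct proof of the main theorem:} We prove that DSSAR runs in $O(L^2S)$ time and returns a stable allocation on every graph (Theorem~\ref{th:dssar}). If neighbors have equal utilities on a real channel, stability must be read weakly, since a strictly stable allocation may not exist.

The proof in \cite{benami2024} argues by contradiction that a cell would have tried a preferred channel earlier. It leaves implicit why a neighbor of lower utility cannot have blocked that attempt. We look instead at the one step in which the preferred entry of the utility matrix is erased. That step names the neighbor required by the definition of stability, and the greedy rule supplies the required inequality. No hypothetical run has to be considered.

\noindent
\textbf{2) One proof for all three RP\&R graph classes:} For strict rankings on a disjoint union of complete graphs with at most $L_{\max}$ cells each, we prove that RP\&R is stable after $1+(L_{\max}-1)(S-1)$ iterations (Theorem~\ref{th:rpr}). The analysis in \cite{benami2024} uses a separate argument for empty graphs, an earliest-counterexample argument about rejections, a comparison with the algorithm of McVitie and Wilson \cite{mcvitie1970}, and a lemma comparing runs on two instances. We use one invariant and count moves.

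\noindent
\textbf{3) A correction to the iteration count:} For empty graphs our bound is one iteration, as in \cite[Theorem~4]{benami2024}. For the other two classes it is in general larger than the counts $L$ and $L_{\max}$ of \cite[Theorems~5 and~6]{benami2024}. We do not prove those counts, because they are false. Theorem~\ref{th:lower} gives a family of counterexamples, including one with $L=6$ and $S=5$.

\subsection{Other Related Work}

The ideas we use have close precedents. In the greedy construction of a maximal independent set, every discarded vertex has an earlier selected neighbor, its \emph{eliminator} (see, e.g., \cite[Lemma~11.1]{blelloch2026}). Our proof of Theorem~\ref{th:dssar} applies this standard observation to cell--channel pairs. Greedy constructions of one-to-one stable matchings from a common order on pairs appear in \cite{leshem2012,abraham2008}.

The invariant behind Theorem~\ref{th:rpr} is envy-freeness. It underlies Sotomayor's proof that stable marriages exist \cite{sotomayor1996} and the study of vacancy chains \cite{blum1997,wu2018}. Theorem~\ref{th:lower} adapts the classical worst case for the Gale--Shapley algorithm, in which only one proposer is free at a time \cite{kapur1985}, to the scan order of RP\&R.

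More recently, Didi and Cohen \cite{didi2025} used stable allocations with common utility as the target of a learning algorithm. Koana, Oh, and Yoneda \cite{koana2026} studied colorings with preferences under a different notion of stability, based on cyclic exchanges.

\section{System Model and Problem Formulation}

We use the model of \cite{benami2024}. There is a set $\ELL$ of $L$ cells and a set $\ES=\{1,\ldots,S\}$ of channels. Channels $1,\ldots,S-1$ are \emph{real}. The last one, denoted by $V$, is \emph{virtual} and stands for no transmission. An undirected graph $G$ on $\ELL$ describes interference, and $\EN(\ell)$ is the set of neighbors of $\ell$. In terms of the constraint sets of \cite{benami2024}, $\ell'\in\EN(\ell)$ means that $\ell'\in\mathcal{C}_\ell$ or $\ell\in\mathcal{C}_{\ell'}$. Preferences take one of two forms.\vspace{0.1cm}

\noindent
\textbf{Preference ranking:} Every cell orders the channels strictly, with $V$ last. Every real channel orders the cells strictly.\vspace{0.1cm}

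\noindent
\textbf{Common utility:} A matrix $U$ has entries $u_{(\ell,s)}>0$ for real $s$, and $u_{(\ell,V)}=0$. Both cells and channels prefer a pair of strictly larger utility.

\begin{definition}[Harmonious polygamy]
A polygamy is a map $\phi:\ELL\to\ES$. We say that $\ell$ holds $\phi(\ell)$. The polygamy is harmonious if no two neighbors hold the same real channel.
\end{definition}

\begin{definition}[Availability]
A real channel $s$ is available to $\ell$ unless it is held by a neighbor of $\ell$ whom $s$ prefers to $\ell$.
\end{definition}

\begin{definition}[Stable polygamy]
A harmonious polygamy $\phi$ is stable if no cell $\ell$ prefers a channel available to it over $\phi(\ell)$.
\end{definition}

The SPP is the problem of finding a stable polygamy. Under common utility, stability of a harmonious $\phi$ says that, whenever $u_{(\ell,s)}>u_{(\ell,\phi(\ell))}$, some $\ell'\in\EN(\ell)$ holds $s$ and has $u_{(\ell',s)}>u_{(\ell,s)}$. We call $\phi$ \emph{weakly stable} if this holds with the last inequality replaced by $u_{(\ell',s)}\ge u_{(\ell,s)}$.

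\section{Solving SPP with Common Utility}

\subsection{The DSSAR Algorithm}

Algorithm~\ref{alg:dssar} restates DSSAR. To \emph{erase} an entry of the working matrix $\tilde U$ is to change it from its original positive value to zero. Entries that are already zero are left alone. Ties in line~\ref{ln:select} are broken arbitrarily.

\begin{algorithm}
\caption{DSSAR \cite{benami2024}}
\label{alg:dssar}
\begin{algorithmic}[1]
\State $\tilde U\gets U$, and $\phi(\ell)\gets V$ for all $\ell$
\For{$i=1,\ldots,L$}
  \State Select a largest entry $(\ell^*,s^*)$ of $\tilde U$ \label{ln:select}
  \State Stop if this entry is zero
  \State $\phi(\ell^*)\gets s^*$
  \State Erase $(\ell^*,s)$ for all $s$ \label{ln:row}
  \State Erase $(\ell,s^*)$ for all $\ell\in\EN(\ell^*)$ \label{ln:col}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:dssar}
For every graph and every utility matrix, DSSAR returns a weakly stable polygamy in $O(L^2S)$ time. If no two neighbors have equal utility on a real channel, the polygamy is stable.
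\end{theorem}

\begin{proof}
Each assignment erases a nonzero row, so no cell is assigned twice, and the run ends with $\tilde U=0$ after at most $L$ iterations of cost $O(LS)$. Line~\ref{ln:col} makes $\phi$ harmonious.

Let $\ell$ prefer $s$ to $\phi(\ell)$, and let $(\ell^*,s^*)$ be the selection that erased $(\ell,s)$. It was a largest remaining entry, so
\begin{equation}
\label{eq:key}
u_{(\ell^*,\phi(\ell^*))}=u_{(\ell^*,s^*)}\ge u_{(\ell,s)}>u_{(\ell,\phi(\ell))}.
\end{equation}
Thus $\ell^*\ne\ell$, and the erasure came from line~\ref{ln:col}. That is, $\ell^*$ is a neighbor of $\ell$ holding $s$, and $u_{(\ell^*,s)}\ge u_{(\ell,s)}$ by \eqref{eq:key}. If neighbors have no ties, this inequality is strict.
\end{proof}

\subsection{Ties and Distributed Selection}

\begin{remark}
\textnormal{The statement in \cite{benami2024} does not mention ties, but the distinction in Theorem~\ref{th:dssar} is necessary for any algorithm. Take three mutually adjacent cells and one real channel, with utility $1$ for each cell. In a harmonious polygamy some cell holds $V$. It prefers the real channel, and that channel prefers no other cell to it. Hence no stable polygamy exists. If channels resolve ties in favor of the cell with the smaller index, and line~\ref{ln:select} does the same, then the proof above gives stability for these refined preferences.}
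\end{remark}

\begin{remark}
\textnormal{Inequality \eqref{eq:key} needs only that the selected entry is at least as large as the entries it erases. Stability is therefore obtained, in the same sense, if a cell claims its best remaining channel as soon as no neighbor has a larger remaining entry for that channel, with claims processed one at a time until $\tilde U=0$. No comparison across the whole network is needed.}
\end{remark}

\section{Solving SPP with Preference Ranking}

\subsection{The RP\&R Algorithm}

Algorithm~\ref{alg:rpr} restates RP\&R. The original pseudocode also scans the virtual channel, which changes nothing. We call one pass through the innermost loop body a \emph{test} of the pair $(\ell,s)$.

\begin{algorithm}
\caption{RP\&R \cite{benami2024}}
\label{alg:rpr}
\begin{algorithmic}[1]
\State $\phi(\ell)\gets V$ for all $\ell$
\For{$i=1,\ldots,T$}
  \For{$s=1,\ldots,S-1$}
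    \For{each $\ell$, from best to worst for $s$}
      \If{$s$ is available to $\ell$}
        \If{$\ell$ prefers $s$ to $\phi(\ell)$}
          \State $\phi(\ell)\gets s$ \Comment{move}
        \EndIf
      \ElsIf{$\phi(\ell)=s$}
        \State $\phi(\ell)\gets V$ \Comment{release}
      \EndIf
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{SPP in a Disjoint Union of Complete Graphs}

This class includes the empty graph, where $L_{\max}=1$, and the complete graph, where $L_{\max}=L$.

\begin{theorem}
\label{th:rpr}
Let $G$ be a disjoint union of complete graphs with at most $L_{\max}$ cells each. For all strict rankings, RP\&R returns a stable polygamy whenever
\[
T\ge 1+(L_{\max}-1)(S-1).
\]
\end{theorem}

\begin{proof}
A test involves only one cell and its neighbors, so we may consider a single component $K$. We claim that the following holds throughout the run:
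\begin{quote}
$(*)$ If $\ell$ holds a real channel $s$, then every cell of $K$ that $s$ ranks above $\ell$ prefers its own channel to $s$.
\end{quote}
Initially $(*)$ is vacuous. While it holds, each real channel is available to its holders, so there is no release. Suppose that $\ell$ moves to $s$. Since $\ell$ gains, $(*)$ remains true for the other holders. The cells of $K$ above $\ell$ have already been tested in this scan. None of them holds $s$, since $K$ is complete and $s$ is available to $\ell$. So $s$ was available to each of them, and each kept a channel it prefers. This proves $(*)$.

Cells therefore only improve, and each pair $(\ell,s)$ gives at most one move. A channel is always available to its top cell in $K$, so that pair gives no move after the first iteration. At most $(|K|-1)(S-1)$ moves remain. Hence some iteration $j\le 2+(|K|-1)(S-1)$ changes nothing in $K$.

In that iteration, every pair is tested against the same allocation. There is no release, so no two cells of $K$ share a real channel. There is no move, so no cell of $K$ prefers a channel available to it. Thus the allocation on $K$ after $j-1\le T$ iterations is stable, and later iterations leave it unchanged.
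\end{proof}

\subsection{A Lower Bound on the Number of Iterations}

The next result is not needed for the proofs above. It explains why Theorem~\ref{th:rpr} departs from the count in \cite{benami2024}.

\begin{theorem}
\label{th:lower}
Let $S\ge4$, and let $G$ be complete with $L\ge S-2$ cells. There are strict rankings for which the output of RP\&R is unstable for every $T$ with $1\le T\le(S-2)(S-3)$.
\end{theorem}

\begin{proof}
Put $m=S-1$ and $n=S-2$. Choose cells $c_0,\ldots,c_{n-1}$, and let every channel rank all other cells below them. For $0\le t<mn$, define the cell--channel pair
\[
p_t=\bigl(c_{t\bmod n},\; m-(t\bmod m)\bigr).
\]
Since $m$ and $n$ are coprime, this lists each pair of a chosen cell and a real channel exactly once. Let channels prefer pairs of smaller index, and let cells prefer pairs of larger index. For $n\le t<mn$, let $\phi_t$ consist of $p_{t-n+1},\ldots,p_t$, with all other cells holding $V$.

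Suppose the current allocation is $\phi_t$ with $t<mn-1$. Exactly one real channel is unused, namely the common channel of $p_{t-n}$ and $p_{t+1}$. Every pair of index at most $t-n$ is declined when tested, because its cell holds a later pair. The scan of a used channel therefore reaches its holder and changes nothing. The scan of the unused channel reaches $p_{t+1}$, which is accepted in place of $p_{t+1-n}$. So $\phi_t$ is unstable, and the next change produces $\phi_{t+1}$.

In the first iteration, channels $1,\ldots,n$ obtain their first choices $p_n,\ldots,p_1$, giving $\phi_n$, and channel $m$ then produces $\phi_m$. From there on, the channel of $p_{t+1}$ is one lower than that of $p_t$, so it must wait for the next iteration. The only exception is when $m$ divides $t+1$, in which case channel $m$ acts in the same iteration. From $\phi_m$ to $\phi_{mn-1}$ there are $n^2-2$ steps, of which $n-2$ are exceptions. Hence $\phi_{mn-1}$ first appears in iteration $1+n(n-1)$. Every earlier iteration ends at an unstable $\phi_t$.
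\end{proof}

Table~\ref{tab:run} shows the case $S=5$, $L=6$. After $T=L=6$ iterations, channel $1$ is unused although $c_2$ ranks it first. This contradicts the counts in \cite[Theorems~5 and~6]{benami2024}. More generally, for complete graphs with $L=S+1$, Theorems~\ref{th:rpr} and~\ref{th:lower} place the worst-case number of iterations between $S^2-5S+7$ and $S^2-S+1$.

\begin{table}[t]
\centering
\caption{The instance of Theorem~\ref{th:lower} for $S=5$, $L=6$, with rankings listed best first. The other three cells come last for every channel and hold $V$ through iteration $6$.}
\label{tab:run}
\begin{tabular}{cc@{\qquad}cc}
\toprule
Channel & Ranking & Cell & Ranking\\
\midrule
1 & $c_0,c_1,c_2$ & $c_0$ & $3,2,1,4$\\
2 & $c_2,c_0,c_1$ & $c_1$ & $2,1,4,3$\\
3 & $c_1,c_2,c_0$ & $c_2$ & $1,4,3,2$\\
4 & $c_0,c_1,c_2$ & & \\
\bottomrule
\end{tabular}

\vspace{0.25cm}
\begin{tabular}{lccccccc}
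\toprule
After iteration & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
\midrule
$\phi(c_0)$ & 1 & 1 & 2 & 2 & 3 & 3 & 3\\
$\phi(c_1)$ & 4 & 4 & 4 & 1 & 1 & 2 & 2\\
$\phi(c_2)$ & 2 & 3 & 3 & 4 & 4 & 4 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Each of the two SPP algorithms is explained by one observation. In DSSAR, the selection that erases a preferred entry is the witness for stability, which is strict when neighbors have no ties and weak otherwise. In RP\&R on disjoint complete graphs, no cell ever loses its channel involuntarily, so counting improvements bounds the number of iterations. That number can be quadratic in the size of the network. The question raised in \cite{benami2024} about RP\&R on acyclic graphs is not addressed here.

\end{document}
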